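\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\LOCAL}{\mathrm{LOCAL}}
\newcommand{\CYCLE}{\mathrm{CYCLE}}
\newcommand{\SDEF}{\mathrm{SDEF}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Which Cutting Planes Can Improve\\ the Estimation of Ising Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolar and Xing proposed to improve the $\ell_1$ penalized
log-determinant estimate of an Ising model by adding cycle-inequalities
as cutting planes. We determine how strong a cut must be to have any
effect. For $n$ observations of $p$ variables, put $K=\sqrt{n/\log p}$
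and let the penalty be a large constant times $1/K$. The following hold
with high probability for large $K$. Cycle-inequalities add nothing to
local consistency until the $\ell_1$ width of the model reaches
$\frac12\log K-O(1)$, and this threshold is sharp up to the additive
constant. At bounded width, and for every convex entropy surrogate,
imposing all valid inequalities on at most $cK$ variables leaves the
estimate exactly unchanged. This order is optimal for every width above
$4$ and for $K$ up to a constant times $p$. We construct models on which
semidefinite cuts on $O(K)$ variables make the log-determinant estimator
recover the graph exactly, while cuts on $cK$ variables give a wrong
graph for every value of the penalty.
\end{abstract}

\section{Introduction}

The likelihood of a binary Markov random field contains a log-partition
function that usually cannot be computed. Variational methods replace it
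by a surrogate built from two parts, an approximate entropy and an outer
bound on the marginal polytope. The outer bound can be tightened one
inequality at a time, and Sontag and Jaakkola \cite{sontag} found that
this gives better marginals. It is less clear what tightening does to a
model that is estimated from data.

Kolar and Xing \cite{kolar} introduced cutting planes into sparse
estimation. They start from the estimator of Banerjee et
al.~\cite{banerjee}, which combines an $\ell_1$ penalty with the
log-determinant relaxation \cite{wj}, and add violated
cycle-inequalities until none remain. In their simulations the two
estimators coincide on grids and weakly coupled random graphs, and differ
on strongly coupled dense subgraphs. They suggest that the
log-determinant, acting as a barrier, may explain the agreement. Their
convergence theorem does not compare different outer bounds. This leaves
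two questions: when does a cut change the estimate, and can some cut turn
a wrong graph into the right one?

Other theory has concentrated on the entropy. Without a penalty,
surrogate likelihood matches the empirical moments \cite{wrong}, so the
outer bound plays no role when those moments lie in its interior. Loh and
Wainwright \cite{loh} identified graphs on which log-determinant methods
find the structure and observed that they fail in general. Heinemann and
Globerson \cite{heinemann} studied the limits of the Bethe entropy, and
Beyler and Bach \cite{beyler} proposed a new convex entropy bound.
Node-wise methods learn all models of bounded width without an outer
bound \cite{klivans}. We know of no earlier result that determines when
the outer bound matters for the penalized estimator.

In this paper we answer both questions. Let $K=\sqrt{n/\log p}$ be large
and let the penalty be $\lambda=\kappa/K$, with $\kappa$ a large
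constant. The \emph{width} of a model is the largest $\ell_1$ norm of the
parameters at one node. Each statement below holds with probability at
least $1-1/p$.
\begin{enumerate}
\item Cycle-inequalities have no effect beyond local consistency when the
width is below $\frac12\log K-O(1)$. A model with $21$ edges shows that
they can have an effect at width $\frac12\log K+O(1)$
(Theorem~\ref{thm:cycle}).
\item At bounded width, the estimate is not changed by imposing all valid
inequalities on $cK$ variables, or that many levels of the Sherali--Adams
hierarchy. This holds for every convex surrogate, with or without a
barrier. Nor is the log-determinant estimate changed by a fixed list of
$e^{cK}$ valid inequalities on any number of variables, for most $\pm1$
codings of the data (Theorem~\ref{thm:idle}).
\item Both bounds in the second statement are tight for every width above
$4$, as long as $K\le cp$. On an antiferromagnet over a random graph,
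with one weak edge added, the estimator of \cite{kolar} returns a wrong
graph for every $\lambda$. Semidefinite cuts on $O(K)$ variables give
exact recovery, as does the single constraint that the moment matrix be
positive semidefinite (Theorem~\ref{thm:example}).
\end{enumerate}

\section{Preliminaries}

In this section we define the estimators and express the effect of an
outer bound through a dual problem. Since the graph is unknown, every
pair of nodes is a candidate edge.

\textbf{Ising models. } Let $\varphi(x)$ list the coordinates $x_v$ and
the products $x_ux_v$, $u<v$, of $x\in\{-1,1\}^p$. The data are $n$
independent draws from
$\mathbb{P}(x)\propto\exp\langle\theta^*,\varphi(x)\rangle$. The width of
the model is $\max_v(|\theta^*_v|+\sum_{u\ne v}|\theta^*_{uv}|)$. Write
$\eta^*=\E\varphi(X)$, let $\hat\eta$ be the sample mean of $\varphi$,
and put $\zeta=\|\hat\eta-\eta^*\|_\infty$. By Hoeffding's inequality and
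a union bound,
\begin{equation}\label{eq:hoeffding}
\zeta\le3\sqrt{\log p/n}\quad\text{with probability at least }1-1/p.
\end{equation}
Our theorems are deterministic statements in terms of $\zeta$.

\textbf{Outer bounds. } The marginal polytope $\M$ is the convex hull of
the vectors $\varphi(x)$. An outer bound is a closed convex set that
contains $\M$. A \emph{valid inequality} is a nonconstant polynomial $q$
of degree at most two that is nonnegative on $\{-1,1\}^p$. It imposes
$q[\eta]\ge0$, where $q[\eta]$ is obtained by replacing $x_v^2$, $x_v$
and $x_ux_v$ by $1$, $\eta_v$ and $\eta_{uv}$.

The set $\LOCAL$ is defined by all four inequalities
$(1\pm x_u)(1\pm x_v)$ for each pair. The set $\CYCLE$ is defined by the
cycle-inequalities of the suspension of the complete graph. These are
implied by the cycles of length three \cite{barahona}, so $\CYCLE$ is
$\LOCAL$ together with
\begin{equation}\label{eq:triangle}
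1+s_us_v\eta_{uv}+s_us_w\eta_{uw}+s_vs_w\eta_{vw}\ge0
\end{equation}
for distinct $u,v,w$ and signs $s_u,s_v,s_w$. The set $\SDEF$ is defined
by the squares $(w_0+\sum_vw_vx_v)^2$; it says that the moment matrix is
positive semidefinite. We write $\SDEF^{(k)}$ when only squares in at
most $k$ variables are used.

The Sherali--Adams relaxation $\SA_r$, $r\ge2$, consists of the $\eta$
that are moments of a consistent family of distributions, one on each set
of at most $r$ variables. An outer bound has \emph{order} $r$ if it
contains $\SA_r$. This covers every set defined by valid inequalities in
at most $r$ variables each. Thus $\CYCLE$ has order $3$, $\SDEF^{(k)}$
has order $k$, and $\M$ has order $p$.

\textbf{Penalized surrogate likelihood. } Let $B^*$, the surrogate
negative entropy, be a closed proper convex function that is finite on
$\M$. It is held fixed while the outer bound varies. For $\lambda>0$, the
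estimates are the maximizers of
\begin{equation}\label{eq:est}
\langle\theta,\hat\eta\rangle-\lambda\sum_{u<v}|\theta_{uv}|
-\sup_{\eta\in\OUT}\{\langle\theta,\eta\rangle-B^*(\eta)\}.
\end{equation}
The problem is \emph{uncut} when $\OUT$ is the whole space. We call an
outer bound \emph{idle} if it gives the same set of estimates as the
uncut problem. As in \cite{dudik,banerjee}, the penalty is dual to a box,
\[
\mathcal{B}=\{\eta:\ \eta_v=\hat\eta_v,\
|\eta_{uv}-\hat\eta_{uv}|\le\lambda\ \text{ for all }u\ne v\}.
\]
A \emph{fitted mean} is a minimizer of $B^*$ on $\mathcal{B}\cap\OUT$.
One exists, because this set is compact and contains $\hat\eta$.

\begin{lem}\label{lem:dual}
A vector $\theta$ is an estimate and $\tilde\eta\in\mathcal{B}\cap\OUT$
is a fitted mean if and only if
\begin{enumerate}
\item[(i)] $\tilde\eta_{uv}=\hat\eta_{uv}-\lambda\sign\theta_{uv}$
whenever $\theta_{uv}\ne0$, and
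\item[(ii)] $\tilde\eta$ maximizes $\langle\theta,\eta\rangle-B^*(\eta)$
over $\OUT$.
\end{enumerate}
If an uncut fitted mean lies in the interior of $\OUT$, then $\OUT$ is
idle.
\end{lem}

\begin{proof}
The first two terms of \eqref{eq:est} equal
$\min_{\eta\in\mathcal{B}}\langle\theta,\eta\rangle$. Hence
\eqref{eq:est} is at most $B^*(\tilde\eta)$, with equality exactly under
(i) and (ii). That minimum is finite for every $\theta$, so by Fenchel's
duality theorem \cite[Theorem 31.1]{rockafellar} the supremum of
\eqref{eq:est} equals $\min_{\mathcal{B}\cap\OUT}B^*$. This proves the
first claim. An uncut fitted mean in $\OUT$ is also a fitted mean for
$\OUT$. At an interior point, (ii) is the same condition for both
problems, since a local maximum of a concave function is global.
\end{proof}

\textbf{The log-determinant relaxation. } Let $C(\eta)$ have entries
$\eta_{uv}-\eta_u\eta_v$ and diagonal $1-\eta_v^2$, and let
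$S=C(\hat\eta)$ be the sample covariance. After a Schur complement, the
surrogate of \cite{wj,banerjee,kolar} is, up to a constant,
\[
B^*(\eta)=-\tfrac12\log\det\left(C(\eta)+I/3\right)
\]
where $C(\eta)+I/3\succ0$, and $+\infty$ elsewhere. It is strictly convex
and smooth on its domain. On $\mathcal{B}$ the matrix $C=C(\eta)$ ranges
over $C_{vv}=S_{vv}$, $|C_{uv}-S_{uv}|\le\lambda$. By
Lemma~\ref{lem:dual}, such a $C$ with $\Omega=(C+I/3)^{-1}\succ0$ is the
uncut fit if and only if
\begin{equation}\label{eq:kkt}
C_{uv}=S_{uv}+\lambda\sign\Omega_{uv}
\quad\text{whenever }u\ne v,\ \Omega_{uv}\ne0.
\end{equation}
The uncut estimate is unique and has $\theta_{uv}=-\Omega_{uv}$. We also
use a known screening rule \cite{mazumder}: if the nodes are split into
blocks with $|S_{uv}|\le\lambda$ between blocks, then the uncut fit is
block diagonal. Indeed, deleting the entries between blocks stays in the
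box and, by Fischer's inequality, does not decrease the determinant.

\section{Structure learning with cycle-inequalities}

We begin with the algorithm of \cite{kolar}, which starts from $\LOCAL$
and ends with an estimate for $\CYCLE$. The next theorem locates the
width at which the two can first differ.

\begin{thm}\label{thm:cycle}
(a) If the width is at most $\gamma$ and
$\lambda+\zeta<\frac13e^{-2\gamma}$, then $\LOCAL$ and $\CYCLE$ give the
same estimates, for every $B^*$.

(b) There is an absolute constant $c>0$ such that, whenever $p\ge12$ and
$60e^{-2\gamma}\le\lambda\le c$, some model of width $\gamma$ with $21$
edges has the following property. If $\zeta\le\lambda/2$, then the
log-determinant estimate for $\LOCAL$ is unique and is not an estimate
for $\CYCLE$.
\end{thm}

\begin{proof}
(a) At $\eta^*$, the left side of \eqref{eq:triangle} equals
$4\mathbb{P}(F)$, where $F=\{s_uX_u=s_vX_v=s_wX_w\}$. Every configuration
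outside $F$ is moved into $F$ by flipping one of these three spins, and a
flip changes a probability by a factor of at most $e^{2\gamma}$.
Therefore $1-\mathbb{P}(F)\le3e^{2\gamma}\mathbb{P}(F)$, which gives
$4\mathbb{P}(F)\ge e^{-2\gamma}$. All inequalities \eqref{eq:triangle}
are thus strict on $\mathcal{B}$. Apply Lemma~\ref{lem:dual} with $B^*$
set to $+\infty$ outside $\LOCAL$.

(b) Join $x_1,x_2,x_3$ in a triangle with couplings $-\beta$, where
$\beta=(\gamma-6)/2$ is positive for small $c$. For each of the three
pairs $i<j$ add three new spins, each such spin $y$ contributing
$y(x_i-x_j)$ to the exponent. All other parameters are zero. The width is
$\gamma$. Summing out the new spins shows that $F=\{X_1=X_2=X_3\}$
satisfies
\[
\mathbb{P}(F)\le\frac{2e^{-3\beta}}{6e^{\beta}\cosh^62}
\le\frac{64}{3}e^{-2\gamma}<\frac{3\lambda}{8}.
\]

Let $\Sigma$ be the covariance of the twelve spins given the complement
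of $F$. It does not depend on $\gamma$. Its block $\Sigma_{xx}$ has
eigenvalue $1/3$ on $\one$ and $4/3$ on $\one^\perp$. With $t=\tanh2$,
each new spin has conditional mean $t(x_i-x_j)/2$; collect these means as
$Lx$. The residuals are uncorrelated and have variance $1-2t^2/3$. Put
$b=4/3-2t^2/3$. By the Schur and Woodbury formulas, the $x$ block of
$(\Sigma+I/3)^{-1}$ is
\begin{equation}\label{eq:block}
\left((\Sigma_{xx}^{-1}+L^TL/b)^{-1}+I/3\right)^{-1}.
\end{equation}
The matrix $\Sigma_{xx}^{-1}+L^TL/b$ has eigenvalue $3$ on $\one$ and
$3/4+9t^2/(4b)$ on $\one^\perp$. The latter exceeds $3$ because
$t^2>4/5$. Hence \eqref{eq:block} has a smaller eigenvalue on $\one$ than
on $\one^\perp$, and its off-diagonal entries are negative.

By screening, the uncut fit consists of isolated nodes and one block on
these twelve spins, which is within $O(\lambda)$ of $\Sigma$. The
off-diagonal entries of $\Sigma$ lie strictly between $-1$ and $1$, and
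the node means are $O(\lambda)$. For small $c$ the fitted mean is
therefore interior to $\LOCAL$, so $\LOCAL$ is idle. By continuity, the
estimate has $\theta_{12},\theta_{13},\theta_{23}>0$. If it were an
estimate for $\CYCLE$, Lemma~\ref{lem:dual}(i) would give a point of
$\CYCLE$ with
\[
1+\tilde\eta_{12}+\tilde\eta_{13}+\tilde\eta_{23}
\le4\mathbb{P}(F)+3\zeta-3\lambda<0,
\]
contradicting \eqref{eq:triangle}.
\end{proof}

For $\lambda=\kappa\sqrt{\log p/n}$ with fixed $\kappa\ge6$ and large
$n/\log p$, the critical width is thus $\frac14\log(n/\log p)+O(1)$.

\section{Asymptotic analysis of tighter outer bounds}

Would a richer class of cuts act at bounded width? A cut can matter only
if it passes near $\eta^*$. Bounding the probability of each
configuration of $r$ spins keeps such cuts at a distance that is
exponentially small in $r$. We show that the distance is at least of
order $1/r$. The reason is that a model of bounded width contains a fixed
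amount of independent noise. Put
\[
\eps_\gamma=\frac{e^{-2\gamma}}{4+8\gamma}.
\]
The proof of the next lemma adapts the induction used for lattice gases
with negative activities; see Scott and Sokal \cite{scott}.

\begin{lem}\label{lem:noise}
Let $X$ follow an Ising model of width at most $\gamma$. There is a
random $Y\in\{-1,1\}^p$ such that replacing each $Y_v$, independently
with probability $\eps_\gamma$, by an independent fair sign produces the
law of $X$.
\end{lem}

\begin{proof}
Write $\eps=\eps_\gamma$, $z=\eps/(2-\eps)$ and $\theta=\theta^*$.
Applying the inverse of the noise operator to $\mathbb{P}$ gives a signed
measure of total mass one. Its value at $x$ is a positive multiple of
$\sum_{R}(-z)^{|R|}\mathbb{P}(x^R)$, where $x^R$ is $x$ flipped on $R$.
We must show that this sum is positive. After changing signs of
parameters we may take $x=\one$. For a set of nodes $\Lambda$, define
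\[
Z_\Lambda(y)=\sum_{R\subseteq\Lambda}\ \prod_{v\in R}(-y_v)
\prod_{\{u,v\}\subseteq R}e^{4\theta_{uv}}.
\]
The sum in question is $\mathbb{P}(\one)Z_\Lambda(y)$, with $\Lambda$ the
set of all nodes and $y_v=z\exp(-2\theta_v-2\sum_{u\ne v}\theta_{uv})$.

Let $b=1/(2+4\gamma)$. Call $y$ admissible for $\Lambda$ if
\[
0\le y_v\exp\Big(4\sum_{u\in\Lambda\setminus v}\max(\theta_{uv},0)\Big)
\le b/e\qquad(v\in\Lambda).
\]
Our $y$ is admissible, since $ze^{2\gamma}\le1/(7+14\gamma)\le b/e$. We
prove by induction on $|\Lambda|$ that, for admissible $y$ and
$v\in\Lambda$,
\begin{equation}\label{eq:induction}
Z_\Lambda(y)=(1-t)Z_{\Lambda\setminus v}(y)>0
\quad\text{for some }t\in[0,b].
\end{equation}
Here $Z_\emptyset=1$. With $\Lambda'=\Lambda\setminus v$ and
$y'_u=y_ue^{4\theta_{uv}}$, we have
$Z_\Lambda(y)=Z_{\Lambda'}(y)-y_vZ_{\Lambda'}(y')$. Pass from $y$ to $y'$
one coordinate at a time. All vectors on the way are admissible for
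$\Lambda'$. The function $Z_{\Lambda'}$ is affine in coordinate $u$. By
induction, its two values at that step are therefore $1-t$ and
$1-te^{-4|\theta_{uv}|}$ times the same positive number
$Z_{\Lambda'\setminus u}$, for some $t\in[0,b]$. Their ratio, in either
order, is at most $1+4|\theta_{uv}|/(1+4\gamma)$. Multiplying over $u$
gives $0<Z_{\Lambda'}(y')/Z_{\Lambda'}(y)\le e$. Since $y_v\le b/e$,
\eqref{eq:induction} follows.
\end{proof}

A \emph{recoding} $s\in\{-1,1\}^p$ replaces $x_v$ by $s_vx_v$ in every
observation. It sends $\eta$ to the vector $s\circ\eta$ with entries
$s_v\eta_v$ and $s_us_v\eta_{uv}$. The log-determinant surrogate is
invariant under recoding.

\begin{thm}\label{thm:idle}
Let the width be at most $\gamma$ and put $\delta=\lambda+\zeta$.

(a) For every $B^*$, every outer bound of order
$r<\eps_\gamma^2/(5\delta)$ is idle.

(b) Let $B^*$ be invariant under recoding, and let $\OUT$ be defined by
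$N$ valid inequalities. Then $\OUT$ is idle on the recoded sample for all
but a fraction $8N\exp(-\eps_\gamma^2/(60\delta))$ of the recodings.
\end{thm}

\begin{proof}
Write $\eps=\eps_\gamma$. Let $Y$ be as in Lemma~\ref{lem:noise} and let
$R$ be the random set of replaced coordinates.

(a) We show that $\eta^*+\Delta\in\SA_r$ whenever
$\|\Delta\|_\infty\le\eps^2/(5r)$. Then $\mathcal{B}$ is interior to
$\OUT$ and Lemma~\ref{lem:dual} applies. Define
\[
a_{0v}=\Delta_v/\eps,\qquad
a_{uv}=(\Delta_{uv}-\Delta_u\eta^*_v-\Delta_v\eta^*_u)/\eps^2.
\]
These numbers are at most $3/(5r)<2/(\pi r)$ in absolute value. We
realize them by local Gaussian rounding, a device from the study of
Sherali--Adams gaps \cite{cmm}. For a set $U$ of at most $r$ nodes, the
matrix on $\{0\}\cup U$ with unit diagonal and entries
$\sin(\pi a_{ij}/2)$ is diagonally dominant. It is therefore the
covariance of a centered Gaussian vector $g$. Put $W_v=\sign(g_0g_v)$.
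The identity $\E\sign(g_ig_j)=\frac2\pi\arcsin\E g_ig_j$ gives
$\E W_v=a_{0v}$ and $\E W_uW_v=a_{uv}$.

Take $g$ independent of $(Y,R)$. For $v\in U$ let $X'_v=W_v$ if $v\in R$,
and $X'_v=Y_v$ otherwise. These laws are consistent as $U$ varies. Since
$\eta_v^*=(1-\eps)\E Y_v$ and $\eta^*_{uv}=(1-\eps)^2\E Y_uY_v$,
\begin{align*}
\E X'_v&=\eta_v^*+\eps a_{0v}=\eta^*_v+\Delta_v,\\
\E X'_uX'_v&=\eta^*_{uv}+\eps(a_{0u}\eta_v^*+a_{0v}\eta_u^*)
+\eps^2a_{uv}=\eta^*_{uv}+\Delta_{uv}.
\end{align*}

(b) We use two consequences of hypercontractivity
\cite[Theorems 9.22 and 9.23]{odonnell}. A polynomial $f$ of degree at
most two in independent fair signs satisfies $\|f\|_2\le e^2\|f\|_1$, and
$|f|\le et\|f\|_2$ with probability at least $1-e^{-t}$ for $t\ge2$. Take
$t=\eps^2/(60\delta)$. We may assume $t\ge2$, since otherwise the claim
is trivial.

Let $\tilde\eta=\eta^*+\Delta$ be an uncut fitted mean, so
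$\|\Delta\|_\infty\le\delta$. Then $s\circ\tilde\eta$ is one for the
recoded sample. Fix a valid inequality
$q=q_0+\sum_vq_vx_v+\sum_{u<v}q_{uv}x_ux_v$. Let $\alpha$ and $\beta$ be
the Euclidean norms of its linear and quadratic coefficients, and put
$m=q[s\circ\eta^*]>0$.

Given $(Y,R)$, the value of $q$ at the recoded $X$ is a nonnegative
polynomial in the fair signs $s_vX_v$, $v\in R$. Its mean is at least
$e^{-2}$ times the Euclidean norm of its coefficients. Averaged over
$(Y,R)$, its quadratic coefficients are $\eps^2q_{uv}$ and its linear
ones are $\eps h_v$, where $h_v=q_v+\sum_{u\ne v}q_{uv}s_u\eta^*_u$.
Jensen's inequality gives, for every $s$,
\[
\max(\beta,\|h\|_2)\le M:=e^2m/\eps^2.
\]
Now draw $s$ uniformly. By Hoeffding's inequality, used twice, and the
tail bound above, with probability at least $1-5e^{-t}$ we have
\begin{gather*}
\Big|\sum_vq_v(h_v-q_v)\Big|\le2\sqrt t\,\alpha\beta,\qquad
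\Big|\sum_vq_vs_v\Delta_v\Big|\le\sqrt{2t}\,\delta\alpha,\\
\Big|\sum_{u<v}q_{uv}s_us_v\Delta_{uv}\Big|\le et\delta\beta.
\end{gather*}
The first bound implies
$\alpha\le\|h\|_2+2\sqrt t\,\beta\le3\sqrt t\,M$. The other two then give
$q[s\circ\tilde\eta]\ge m-7t\delta M=m(1-7e^2/60)>0$. A union bound over
the $N$ inequalities and Lemma~\ref{lem:dual} complete the proof.
\end{proof}

Fix $\gamma$ and take $\lambda\asymp\sqrt{\log p/n}$. On the event
\eqref{eq:hoeffding}, an outer bound needs order at least
$c\sqrt{n/\log p}$ to change the estimate. When $n\ge Cp^2\log p$, even
the exact marginal polytope is idle.

\section{A model on which cuts recover the graph}

In this section we show that cuts of the order just excluded can repair
the estimated graph completely. Throughout, $B^*$ is the log-determinant
surrogate. Fix $\gamma>4$ and put
\[
\sigma=\frac1{1+\gamma},\qquad
\omega=\frac34+\frac{9\gamma}{16}>3,\qquad
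\ell_j=\sigma+\frac j5\Big(\frac13-\frac1\omega\Big)\quad(j=1,\dots,4).
\]
Let $U$ be a set of $k$ nodes, let $k^{-1/4}\le\rho<1$, and put
$d=\rho k$. Call a graph $H$ on $U$ \emph{typical} if all degrees are
$\rho k$, and all pairs have $\rho^2k$ common neighbors, up to relative
error $k^{-1/8}$. By the Chernoff bound, a random graph with edge
probability $\rho$ is typical with probability tending to one as
$k\to\infty$.

The model has $p\ge k+2$ nodes. Each edge of a typical $H$ has coupling
$-\gamma/d$. One further edge, disjoint from $U$, has coupling
$\ell_3/k$; we call it the weak edge. All other parameters are zero. The
width is at most $(1+k^{-1/8})\gamma$. The weak edge serves only to rule
out large penalties.

The idea is as follows. The true variance of $\sum_{v\in U}X_v$ is about
$\sigma k$. A log-determinant fit supported on $H$ would make it about
$(1/\omega-1/3)k$, which is negative. The uncut estimator compensates by
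placing a positive coupling on every non-edge. The semidefinite
constraint supplies a dense correction through its Lagrange multiplier
instead, and $\theta$ stays sparse.

\begin{thm}\label{thm:example}
For every $\gamma>4$ there is $c>0$ such that the following hold for this
model whenever $k^{-1/4}\le\rho\le c$ and $\zeta\le c/k$.

(a) If $\ell_1\le\lambda k\le\ell_2$, then $\SDEF$ and $\SDEF^{(k)}$ each
give a unique estimate, and $\sign\theta_{uv}=\sign\theta^*_{uv}$ for all
pairs.

(b) For the same $\lambda$, the uncut estimate is nonzero on all
$\binom k2$ pairs in $U$. No outer bound that enforces the inequality
$(\sum_{v\in U}x_v)^2$ is idle.

(c) For every $\lambda>0$, every outer bound of order at most $c\rho k$
is idle and gives a graph different from the true one.
\end{thm}

We first work along an arbitrary sequence of instances with $\rho\to0$
and $k\zeta\to0$. Then $k\to\infty$, $1/k=o(1/d)$ and $d^{-3/2}=o(1/k)$.
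All error terms are uniform over matrix entries. Let $A$ be the adjacency
matrix of $H$, and put $P=A/d$ and $\Pi=\one\one^T/k$. Call a symmetric
matrix on $U$ \emph{small} if its entries are $O(1/k)$ on edges, $o(1/k)$
on non-edges, and $O(1/d)$ on the diagonal.

\begin{lem}\label{lem:function}
Let $T=aP+b\Pi+\Delta$, where $\Delta$ is small and $a,b$ are constants
with $\tau=a+b\ne0$. Then $T-\tau\Pi\to0$ in operator norm. If $f$ is
smooth near $0$ and near $\tau$, then for $u\ne v$
\begin{align*}
f(T)_{uv}&=f'(0)T_{uv}+\frac{f(\tau)-f(0)-\tau f'(0)+o(1)}{k},\\
f(T)_{uu}&=f(0)+f'(0)T_{uu}+\frac{a^2f''(0)/2+o(1)}{d}.
\end{align*}
\end{lem}

\begin{proof}
The matrix $T$ has entries $O(1/d)$, absolute row sums $O(1)$ and row
sums $\tau+o(1)$. Off the diagonal, each of $P^2$, $P\Pi$, $\Pi P$ and
$\Pi^2$ has entries $(1+o(1))/k$. Let $\Delta'$ be the off-diagonal part
of $\Delta$. Its entries are $O(1/k)$ and its absolute row sums are
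$o(1)$, so $\Pi\Delta'$ and $(\Delta')^2$ have entries $o(1/k)$. For
$u\ne v$, only a fraction $O(\rho)$ of the neighbors of $u$ are adjacent
to $v$, so $(P\Delta')_{uv}=o(1/k)$. The diagonal of $\Delta$ contributes
$O(d^{-2})=o(1/k)$ to $(T^2)_{uv}$. This gives the first estimate below,
and summing squares along a row gives the second:
\[
(T^2)_{uv}=\frac{\tau^2+o(1)}k\quad(u\ne v),\qquad
(T^2)_{uu}=\frac{a^2+o(1)}d.
\]
The same calculation for $T-\tau\Pi$ shows that its square has absolute
row sums $o(1)$, which proves the claim about the norm. Multiplying $T^2$
repeatedly by $T$ gives $(T^j)_{uv}=(\tau^j+o(1))/k$ for each fixed
$j\ge3$ and all $u,v$, including $u=v$.

By Hermite interpolation, $f(t)=h(t)+t^4(t-\tau)g(t)$, where $h$ is a
polynomial of degree at most four and $g$ is bounded near $0$ and $\tau$.
The estimates on powers give both formulas for $h(T)$. By
Cauchy--Schwarz, the $(u,v)$ entry of the remainder is at most
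\[
\|g(T)\|\,\big((T^4)_{uu}\big)^{1/2}
\big((T^4(T-\tau I)^2)_{vv}\big)^{1/2}
=O(k^{-1/2})\,o(k^{-1/2})
\]
in absolute value.
\end{proof}

Next we compute the correlations. The moment bound in the proof uses the
decomposition of Bauerschmidt and Bodineau \cite{bb}.

\begin{lem}\label{lem:cov}
For distinct $u,v\in U$,
\[
S_{uv}=-\gamma P_{uv}+\frac{\gamma-1+\sigma+o(1)}k.
\]
The entry of the weak edge is $(\ell_3+o(1))/k$. All other entries of
$S-I$ are $o(1/k)$.
\end{lem}

\begin{proof}
Since $\zeta=o(1/k)$, it suffices to treat the true covariance, and only
its block $\Sigma$ on $U$ needs an argument. By Lemma~\ref{lem:function},
$J=I/4-\gamma(P-\Pi)$ eventually satisfies $0\preceq J\preceq I/2$. Let
$\nu_h(x)\propto\exp(x^TJx/2+\langle h,x\rangle)$. This is the marginal
of the joint density proportional to
$\exp(-\|z\|_2^2/2+\langle h+J^{1/2}z,x\rangle)$. Given $z$, the spins
are independent with means $\tanh(h+J^{1/2}z)$. The negative log-density
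of $z$ has Hessian at least $I-J\succeq I/2$, so the Brascamp--Lieb
inequality \cite{bl} gives $\Var F(z)\le2\E\|\nabla F\|_2^2$. By the law
of total variance, $\Var_{\nu_h}\langle a,x\rangle\le2\|a\|_2^2$ for all
$a$ and $h$. Since $\nu_0$ is centered, it follows that
$\E_{\nu_0}e^{\langle a,x\rangle}\le e^{\|a\|_2^2}$.

The law of $X_U$ is proportional to $\nu_0(x)e^{-\gamma x^T\Pi x/2}$. The
normalizing constant is at least $e^{-\gamma}$ by Jensen's inequality, so
this law is at most $e^\gamma\nu_0$. Thus $m_u=(PX_U)_u$ satisfies
$\E m_u^2=O(1/d)$ and $\E|m_u|^3=O(d^{-3/2})=o(1/k)$.

Given the other spins, $X_u$ has mean
$-\tanh(\gamma m_u)=-\gamma m_u+O(|m_u|^3)$. Hence
$\E[(X_u+\gamma m_u)X_v]=o(1/k)$ for $v\ne u$, while
$|\E m_uX_u|\le\gamma\E m_u^2$. In matrix form,
$(I+\gamma P)\Sigma=I+N$, where $N$ has diagonal $O(1/d)$ and other
entries $o(1/k)$. By Lemma~\ref{lem:function}, $G=(I+\gamma P)^{-1}$ has
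the claimed off-diagonal entries and bounded absolute row sums. Finally
$\Sigma=G+GN$, and $(GN)_{uv}=o(1/k)+O(d^{-2})=o(1/k)$ for $u\ne v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We first prove (a), (b) and the following two claims: the uncut graph is
wrong for every $\lambda$, and $|S_{uv}|\le2\gamma/d$ for all $u\ne v$.
If no $c$ worked, there would be a sequence of counterexamples with
$\rho\to0$ and $k\zeta\to0$. Passing to a subsequence, we may assume that
$\lambda k\to\ell\in[0,\infty]$. It suffices to show that the assertions
eventually hold along such a sequence. The bound on $S$ follows from
Lemma~\ref{lem:cov}.

\emph{The semidefinite estimate.} Let $\ell\in[\ell_1,\ell_2]$. We
construct a primal--dual pair with Brouwer's theorem, in the manner of
\cite{ravikumar}. Let $\Delta$ range over symmetric matrices on $U$ that
vanish on non-edges and satisfy $|\Delta_{uv}|\le1/k$ on edges and
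$|\Delta_{uu}|\le\gamma^2/d$. Put
\[
T=\frac{9\gamma}{16}P+\Delta,\qquad
f(t)=\max\Big(\frac1{3/4+t}-\frac13,\,0\Big),\qquad C=f(T).
\]
We have $f(0)=1$, $f'(0)=-16/9$ and $f''(0)=128/27$. Since $\omega>3$,
the function $f$ vanishes near $\tau=9\gamma/16$.
Lemmas~\ref{lem:function} and~\ref{lem:cov} give, uniformly in $\Delta$,
\begin{equation}\label{eq:residual}
\begin{aligned}
C_{uv}-S_{uv}&=-\tfrac{16}9\Delta_{uv}-(\sigma+o(1))/k\qquad(u\ne v),\\
C_{uu}-S_{uu}&=-\tfrac{16}9\Delta_{uu}+(\tfrac34\gamma^2+o(1))/d.
\end{aligned}
\end{equation}
Consider the continuous map that adds $\frac9{16}(C-S-\lambda A)$ to
$\Delta$ on the edges and the diagonal. Its edge entries are
$-\frac9{16}(\ell+\sigma+o(1))/k$ and its diagonal entries are
$(\frac{27}{64}\gamma^2+o(1))/d$. As $\ell+\sigma<1$, it maps the allowed
set into itself and has a fixed point. There $C_{uu}=S_{uu}$, and
$C_{uv}=S_{uv}+\lambda$ on edges. On non-edges, \eqref{eq:residual} and
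$\sigma<\ell$ give $|C_{uv}-S_{uv}|<\lambda$.

One eigenvalue of $\frac34I+T$ tends to $\omega$ and the rest tend to
$3/4$. Let $w$ be the top unit eigenvector. Then $C\succeq0$, its kernel
is spanned by $w$, and
\[
\tfrac34I+T=(C+I/3)^{-1}+\alpha_0ww^T\qquad\text{for some }\alpha_0>0.
\]
Extend $w$ by zero to all nodes. Extend $C$ by $C_{vv}=S_{vv}$, by
$C_{uv}=S_{uv}-\lambda>0$ on the weak edge, and by zero elsewhere. By
Lemma~\ref{lem:cov} this defines a point
$\tilde\eta\in\mathcal{B}\cap\SDEF$, and the box constraints are strict
on all non-edges.

The moment matrix at $\tilde\eta$ has a one-dimensional kernel. The
normal cone of $\SDEF$ there is therefore the ray given by the single
inequality $(\sum_vw_v(x_v-\hat\eta_v))^2$. This inequality involves $k$
variables, so $\SDEF^{(k)}\supseteq\SDEF$ has the same normal cone. For
either set, the solutions of Lemma~\ref{lem:dual}(ii) form a ray with
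edge parameters
\[
\theta_{uv}=-\big((C+I/3)^{-1}+\alpha ww^T\big)_{uv},\qquad\alpha\ge0.
\]
At $\alpha=\alpha_0$ these are negative on $H$, positive on the weak edge
and zero elsewhere, so condition (i) holds as well. Any other estimate
must also satisfy (i) and (ii) with $\tilde\eta$, and so must vanish on
non-edges. Lemma~\ref{lem:function}, applied to a function equal to $0$
near $0$ and to $1$ near $\tau$, gives $w_uw_v=(1+o(1))/k$ for distinct
$u,v\in U$. This forces $\alpha=\alpha_0$ and proves (a).

\emph{The uncut estimate.} Let $\ell\in[0,\ell_4]$, and first consider
the uncut problem on $U$ alone. Define $C$ by $C_{uu}=S_{uu}$,
$C_{uv}=S_{uv}+\lambda$ on edges and $C_{uv}=S_{uv}-\lambda$ on
non-edges. Then
\[
C-I=-\gamma P+(\gamma+\tau)\Pi+\Delta,\qquad\tau=\sigma-1-\ell<0,
\]
with $\Delta$ small. The choice of $\ell_4$ gives $4/3+\tau>1/\omega$, so
$C+I/3\succ0$. Apply Lemma~\ref{lem:function} with $f(t)=1/(4/3+t)$. The
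matrix $\Omega=(C+I/3)^{-1}$ satisfies
\[
\Omega_{uv}=\begin{cases}
9\gamma/(16d)+O(1/k)>0&\text{on edges},\\
(f(\tau)-\omega+o(1))/k<0&\text{on non-edges}.
\end{cases}
\]
Thus \eqref{eq:kkt} holds, and the estimate on $U$ is the complete graph.

If $\ell\in[\ell_1,\ell_2]$, screening shows that this is the $U$ block
of the full uncut fit. For $q=(\sum_{v\in U}x_v)^2$ we obtain
\[
q[\tilde\eta]=\one^TC\one+\Big(\sum_{v\in U}\hat\eta_v\Big)^2
=k(\sigma-\ell+o(1))<0.
\]
If an outer bound enforcing $q$ were idle, Lemma~\ref{lem:dual}(i) would
force its fitted mean to agree with $\tilde\eta$ on $U$. This is
impossible, which proves (b).

Suppose that $\lambda k\le\ell_4$ and that the uncut graph is correct.
Then $\Omega$ and the fitted covariance are block diagonal, and their $U$
blocks satisfy \eqref{eq:kkt} for the problem on $U$ alone. Its solution
is the complete graph, a contradiction. If $\lambda k>\ell_4$, screening
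isolates both ends of the weak edge. So the uncut graph is wrong for
every $\lambda$.

\emph{Outer bounds of low order.} It remains to prove idleness in (c),
for which we may decrease $c$. The width is at most $2\gamma$. If
$\lambda\le2\gamma/d$, then $\lambda+\zeta\le3\gamma/d$, and
Theorem~\ref{thm:idle}(a) applies once $c<\eps_{2\gamma}^2/(15\gamma)$.
If $\lambda>2\gamma/d$, screening makes the uncut fit diagonal. It is
then the mean of a product distribution with full support, which lies in
the interior of $\M$. Lemma~\ref{lem:dual} completes the proof.
\end{proof}

To compare with Theorem~\ref{thm:idle}, fix a width bound above $4$,
choose $\gamma>4$ below it, and take $\rho=c$. Let
$\lambda=\kappa\sqrt{\log p/n}$ with fixed $\kappa\ge3/c$. For suitable
constants $C',c'$ and $C'\log p\le n\le c'p^2\log p$, there is a large
integer $k\le p-2$ with $\ell_1\le\lambda k\le\ell_2$. On the event
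\eqref{eq:hoeffding} we have $\zeta\le c/k$. An outer bound of order
$k\asymp\sqrt{n/\log p}$ then recovers the graph, while order $c^2k$
fails for every penalty. By part (b), the $2^k$ inequalities
$(\sum_{v\in U}\pm x_v)^2$ change the estimate under every recoding, so
the exponent in Theorem~\ref{thm:idle}(b) also has the right order.
Taking $k\asymp p$ shows that the exact polytope can matter up to
$n\asymp p^2\log p$.

\section{Conclusion}

We have determined when tightening the outer bound can affect a penalized
surrogate likelihood with $\lambda\asymp\sqrt{\log p/n}$.
Cycle-inequalities first matter at width $\frac14\log(n/\log p)+O(1)$. At
any fixed width above $4$, and for $n$ between large multiples of
$\log p$ and small multiples of $p^2\log p$, the least order of a useful
outer bound is $\Theta(\sqrt{n/\log p})$. In our example the tractable
semidefinite constraint achieves exact recovery, which no fixed level of
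the Sherali--Adams hierarchy does.

The example has limits. It exploits the term $I/3$ in the log-determinant
bound, and it repairs the graph but not the magnitudes, since the
estimated couplings on $H$ are close to $9/16$ of the true ones. We have
not shown that the exact polytope also recovers this graph. The degrees
in the example grow with $k$, and we do not know whether
Theorem~\ref{thm:idle} is tight at bounded degree or at width at most
$4$.

\end{document}
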